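# Universal Matrix Completion over Every Field

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampling pattern is universal if it serves all low-rank matrices at once. Bhojanapalli and Jain proposed the spectral gap of the pattern as the source of universality. Rank and sampling make sense over any field, and we ask whether one explicit pattern can serve all fields. The spectral gap does not supply one: Ramanujan graphs of arbitrarily large degree can fail at rank three. We construct, in deterministic polynomial time, a pattern with $\epsilon^{-4}r^{O(\log r)}$ entries per row and column, independently of $n$. It determines every $n\times n$ matrix of rank $r$, over every field, outside $\epsilon n$ rows and columns. No incoherence or genericity is assumed. With $(\log n/\epsilon)^{O(1)}r^{O(\log r)}$ entries per row and column, Gaussian elimination performs the recovery in polynomial time.

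## 1 Introduction

In universal matrix completion, a set of positions $\Omega\subseteq[n]\times[n]$ is fixed first. An adversary then chooses a matrix $M$ of rank at most $r$, which must be recovered from its entries on $\Omega$. Bhojanapalli and Jain [BJ14] studied this problem for incoherent real matrices. They viewed $\Omega$ as a bipartite graph and argued that its spectral gap controls recovery, so that Ramanujan graphs give explicit patterns.

The problem itself involves no norm, and so we ask: *is there one explicit sparse pattern that is universal over every field?*

Over a general field there is no incoherence to assume. A sparse pattern must then lose some rows and columns, and we require exact recovery of the rest.

Expanders give a weak answer over a fixed finite field $\mathbb F_q$. A matrix of rank $r$ has at most $q^r$ distinct rows, so the expander mixing lemma applies once the degree is $q^{O(r)}$. We show that no better bound follows from the spectral gap. In particular, no spectral gap suffices for all fields, even at rank three.

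Our main result is a pattern of degree $r^{O(\log r)}$ that works for all fields simultaneously. Over $\mathbb F_2$ this replaces an exponential bound by a quasi-polynomial one. For arbitrary fields, we know of no earlier explicit pattern with $o(n^2)$ entries. We also give a recovery algorithm that only solves small linear systems.

The construction alternates two operations. The first uses low rank to move from a dense matrix to a much smaller submatrix that still has many nonzero entries. The second uses an ordinary expander to restore the density. A zig-zag step then removes the dependence on $n$.

**Notation:** Logarithms are to base two, and all implied constants are absolute. The *degree* of a pattern is the largest number of its entries in a row or column. $M_{S,T}$ is the submatrix with rows $S$ and columns $T$. For subspaces of $\mathbb F^r$, $U\perp V$ means that $u^Tv=0$ for all $u\in U$ and $v\in V$. Over every field, $(U^\perp)^\perp=U$. For a family of subspaces $U_x$, we write $U(S)=\sum_{x\in S}U_x$. Random indices are uniform and independent unless stated otherwise.

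**Paper Organization:** Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 states the results and proves the first of them. Section 5 examines the role of the spectral gap. Section 6 proves the other two theorems, with supporting proofs in the appendix.

## 2 Related work

**Matrix completion:** Deterministic guarantees for real matrices were derived from spectral properties of the pattern in [HSS14, LS13, BJ14]. Burnwal and Vidyasagar [BV19] report a gap in the exact recovery proof of [BJ14] and prove a different sufficient condition. These results depend on incoherence or a norm bound, and we use none of them. The goal of recovering most rows and columns of an arbitrary low-rank matrix is taken from Kelner, Li, Liu, Sidford and Tian [KLLST23]. Their algorithm is for real matrices, with random samples drawn after the matrix is fixed.

**Algebraic methods:** Király and Tomioka [KT12] fill in generic matrices through vanishing minors. Our decoder also propagates linear relations, but it must cope with degenerate blocks. Forbes and Shpilka [FS12] give explicit low-rank recovery from linear measurements that combine many entries.

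**Universality:** Counting zero-patterns [RBG01] shows that a random pattern of degree $O(r\log n)$ determines most entries of every rank-$r$ matrix over a given field. The same count underlies the minrank bounds of [GRW16, ABGMM18]. It provides neither an explicit pattern nor an efficient decoder.

**Techniques:** The last assertion of Lemma 3.2 is a variant of the known fact that a low-rank matrix with nonzero diagonal has many nonzero entries [GRW16, ABGMM18]. Our shrinking step is related to rank concentration in identity testing [ASS13, FSS14], and its iteration was suggested by the condensers of [TUZ07]. The dependence on $n$ is removed by graph powering and the zig-zag product [RVW02], a combination used in a nonlinear setting by Mendel and Naor [MN14]. Lemma 6.1 uses the objective that defines the principal partition of a matroid, with a random threshold in the manner of [SZ99].

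## 3 Problem Definition & Assumptions

Let $\mathbb F$ be a field and let $M\in\mathbb F^{n\times n}$, with $n\ge4$. Our only assumption is that $M$ has rank at most $r$, so that $M_{ij}=u_i^Tv_j$ with $u_i,v_j\in\mathbb F^r$. Two matrices are *$\epsilon$-close* if they are equal after deleting at most $\epsilon n$ rows and $\epsilon n$ columns. Throughout, $\epsilon,\delta\in(0,1]$.

It is convenient to attach subspaces, rather than vectors, to the rows and columns.

**Definition 3.1.** A *labelling* of rank $r$ on a finite set $X$ consists of a field $\mathbb F$ and subspaces $U_x,V_x\subseteq\mathbb F^r$ for $x\in X$. A pair $(x,y)$ is *active* if $U_x\not\perp V_y$. The *density* is the fraction of pairs that are active. A pattern $\Omega\subseteq X\times X$ is *$(r,\delta)$-hitting* if it contains an active pair of every labelling of rank $r$ and density at least $\delta$.

A matrix gives the labelling $U_i=\mathbb Fu_i$, $V_j=\mathbb Fv_j$, whose active pairs are its nonzero entries.

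**Lemma 3.2.** *Let $U,V$ be independent, finitely supported random subspaces of $\mathbb F^r$ with $\Pr[U\not\perp V]\le\theta^2$. Then some subspace $F$ satisfies*
$$\Pr[U\not\subseteq F]\le r\theta,\qquad \Pr[V\not\perp F]\le\theta.$$
*Hence every coupling of $U$ and $V$ has $\Pr[U\not\perp V]\le 2r\theta$.*

*Proof.* Call a value $V_0$ of $V$ light if $\Pr[U\not\perp V_0]\le\theta$. By Markov's inequality, $V$ is light with probability at least $1-\theta$. Let $F$ be the intersection of the spaces $V_0^\perp$ over all light $V_0$. By dimension, $F$ is the intersection of at most $r$ of them. A union bound gives $\Pr[U\not\subseteq F]\le r\theta$. Finally, $U\subseteq F$ and $V\perp F$ imply $U\perp V$. ∎

We use two observations repeatedly.

- **H1.** Two matrices of rank at most $r$ that differ in at most $(\epsilon/2r)^2n^2$ entries are $\epsilon$-close. This is Lemma 3.2 applied to their difference.
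- **H2.** Let $\Omega$ be $(r,\delta)$-hitting, with neighborhoods $S_x=\{y:(x,y)\in\Omega\}$. Then all subspaces $U_y\subseteq\mathbb F^r$ satisfy $\Pr_{x,y}[U_y\not\subseteq U(S_x)]<\delta$. Indeed, label row $x$ by $U(S_x)^\perp$ and column $y$ by $U_y$. No pair of $\Omega$ is then active.

**Expanders:** For every $m$ and $\Delta\ge3$, one can find permutations $\pi_1,\dots,\pi_\Delta$ of $[m]$ whose average permutation matrix has second singular value at most $2/\sqrt\Delta$. This takes deterministic time polynomial in $m$ and $\Delta$ [MSS15b, Coh16].

## 4 Main Results

All constructions in Theorems 4.1–4.3 are deterministic and take time polynomial in $n$ and the stated degree bound. If that bound exceeds $n$, we observe the whole matrix. The construction time is therefore polynomial in $n$.

### 4.1 A recursive pattern

**Theorem 4.1.** *For all $n,r,\delta$, one can construct an $(r,\delta)$-hitting pattern on $[n]$ of degree*
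$$\delta^{-2}\,(2r)^{O\left(\log\left(2+\frac{\log n}{\log 2r}\right)\right)}.$$

For fixed $\delta$, this degree is $n^{o(1)}$ whenever $r=n^{o(1)}$.

*Proof.* Padding with zero subspaces loses at most a factor four in density, so assume $X=\{0,1\}^N$.

**Restoring the density.** We show that an $(r,1/2)$-hitting pattern $\Omega'$ of degree $d$ gives an $(r,\delta)$-hitting pattern of degree at most $\Delta^2d$, where $\Delta=\lceil32/\delta\rceil$.

Take an expander of degree $\Delta$ on $X$. Let $\Gamma(x)$ be its neighborhoods and $P$ its average permutation matrix. If $A\subseteq X$ has density $\alpha\ge\delta/2$, then
$$\|P\mathbf 1_A-\alpha\mathbf 1\|^2\le\frac4\Delta\,\alpha|X|.$$
So $\Gamma(x)$ misses $A$ for at most a fraction $4/(\Delta\alpha)\le1/4$ of all $x$.

Consider a labelling of density at least $\delta$. At least a $\delta/2$ fraction of its rows are active with at least a $\delta/2$ fraction of the columns. For at least three quarters of all $x$, the set $\Gamma(x)$ contains such a row. For at least three quarters of all $y$, the set $\Gamma(y)$ contains a column active with that row. Hence the labelling $U(\Gamma(x)),V(\Gamma(y))$ has density at least $9/16$, and so it has an active pair in $\Omega'$. It follows that
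$$\bigcup_{(x,y)\in\Omega'}\Gamma(x)\times\Gamma(y)$$
is $(r,\delta)$-hitting.

**Shrinking the index set.** Let $c=\lceil8\ln(32r^2)\rceil$, and split the $N$ bits into $c$ groups. For $I\subseteq[c]$, an *$I$-subcube* is obtained by fixing all groups outside $I$. We claim that every labelling of density at least $1/2$ has density at least $1/(32r^2)$ on some $I$-subcube with $|I|\le3c/4$.

Choose random $a^0,a^1\in X$. For $\sigma\in\{0,1\}^c$, let $z(\sigma)$ take its $k$-th group from $a^{\sigma_k}$. Let $\sigma,\tau$ be random, and let $\bar\sigma$ be the complement of $\sigma$.

The pair $(z(\sigma),z(\bar\sigma))$ is uniform on $X\times X$, so it is active with probability at least $1/2$. Given $a^0,a^1$, it has the same marginals as the independent pair $(z(\sigma),z(\tau))$. Applying Lemma 3.2 conditionally on $a^0,a^1$, and then Jensen's inequality, gives
$$\Pr[(z(\sigma),z(\tau))\text{ is active}]\ge\frac1{16r^2}.$$

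Now condition on $\sigma,\tau$ instead, and put $I=\{k:\sigma_k\ne\tau_k\}$. Then $(z(\sigma),z(\tau))$ is a uniform pair in a uniformly chosen $I$-subcube. Hoeffding's inequality gives
$$\Pr[|I|>3c/4]\le e^{-c/8}\le\frac1{32r^2}.$$
The claim follows by averaging.

**Recursion.** We construct an $(r,1/2)$-hitting pattern on $\{0,1\}^N$, of degree $d(N)$. For $N\le8c$, take all pairs, so that $d(N)=(2r)^{O(1)}$.

For $N>8c$, use groups of size at most $\lceil N/c\rceil\le9N/(8c)$. Each subcube in the claim then has dimension at most $27N/32$. On each such subcube, place the $(r,1/(32r^2))$-hitting pattern given by recursion and the first step. By the claim, their union is $(r,1/2)$-hitting. A point lies in at most $2^c$ of these subcubes, so
$$d(N)\le2^c(1024r^2)^2\max_{N'\le27N/32}d(N').$$
There are $O(\log(2+N/c))$ levels, each costing a factor $(2r)^{O(1)}$. A final use of the first step gives the theorem. ∎

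### 4.2 Bounded degree

The next result removes $n$ from the degree.

**Theorem 4.2.** *For all $n,r,\delta$, one can construct an $(r,\delta)$-hitting pattern on $[n]$ of degree $\delta^{-2}(2r)^{O(\log 2r)}$.*

*Consequently, for all $n,r,\epsilon$, one can construct a pattern $\Omega$ of degree $\epsilon^{-4}(2r)^{O(\log 2r)}$ such that, over every field, any two matrices of rank at most $r$ that agree on $\Omega$ are $\epsilon$-close.*

The second assertion follows from H1, using a $(2r,(\epsilon/2r)^2)$-hitting pattern. Thus $O(n)$ explicit entries suffice for fixed $r$ and $\epsilon$.

### 4.3 Recovery by Gaussian elimination

We count arithmetic operations and tests for zero as field operations.

**Theorem 4.3.** *For all $n,r,\epsilon$, one can construct a pattern $\Omega$ of degree at most*
$$d=(\log n/\epsilon)^{O(1)}\,(2r)^{O(\log\min\{2r,\,\log n\})}$$
*with the following property. Let $M$ have rank at most $r$ over any field. From the entries of $M$ on $\Omega$, a deterministic algorithm finds a matrix of rank at most $r$ that is $\epsilon$-close to $M$, using $n^{O(1)}$ field operations.*

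*A randomized version uses $n\,d^{O(1)}$ field operations and returns such a matrix, in factored form, with probability at least $1/2$.*

The algorithm can be built from any hitting patterns. If the field is fixed and the pattern may be random, the degree becomes polynomial.

**Corollary 4.4.** *For each field $\mathbb F$, there is a randomized construction of a pattern of degree $(r\log n/\epsilon)^{O(1)}$ that, with high probability, has the recovery property of Theorem 4.3 for all matrices of rank at most $r$ over $\mathbb F$.*

## 5 Discussion

The assumptions G1 and G2 of [BJ14] ask for a $d$-regular pattern with second singular value $O(\sqrt d)$. In positive characteristic they are far from sufficient.

**Claim 5.1.** *Let $q$ be a prime power and $r\ge3$. For infinitely many $n$, there is a bipartite Ramanujan graph on $[n]\sqcup[n]$ of degree $(q^{r-1}-1)/(q-1)$ with the following property. Some rank-$r$ matrix over $\mathbb F_q$ vanishes on its edges and has more than $(1-1/q)n^2$ nonzero entries.*

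That matrix has the same observations as the zero matrix. With $r=3$, the failure occurs at arbitrarily large degree. With $q=2$, it occurs at degree $2^{r-1}-1$.

Conversely, a poor expander can be universal. The shrinking argument alone gives the following analogue of concentration of measure.

**Claim 5.2.** *The pairs of points of $\{0,1\}^N$ at Hamming distance at most $R=6\sqrt{N\log(4r^2/\delta)}$ form an $(r,\delta)$-hitting pattern.*

A coordinate character shows that this pattern has relative spectral gap at most $2R/N$. For fixed $\delta$ and $r=n^{o(1)}$, the gap tends to zero.

Finally, the exceptional rows and columns cannot be avoided. In a pattern of degree $d$, any $k=\lfloor n/(d+1)\rfloor$ rows miss at least $k$ columns entirely. The indicator of the resulting $k\times k$ block has rank one and is invisible.

## 6 Proofs of Theorems 4.2 and 4.3

We need two structural lemmas, which are proved in the appendix. The first says that long walks on an expander meet a large fraction of active pairs.

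Let $\Delta=2^{16}$ and $L=2^{24}r^3$. Let $\pi_1,\dots,\pi_\Delta$ be expander permutations of a finite set $W$. For $a\in[\Delta]^L$ and $0\le\ell\le L$, write $\pi_a^\ell=\pi_{a_\ell}\cdots\pi_{a_1}$.

**Lemma 6.1.** *For every labelling on $W$ of rank $r$ and density at least $1/4$, there is $0\le\ell<L$ such that*
$$\Pr_{w,a}[(\pi_a^\ell w,w)\text{ is active}]\ge\frac1{1000r}.$$

The second says that, after a few vectors are discarded, most neighborhoods span the same space.

**Lemma 6.2.** *Let $S_x$ be the neighborhoods of an $(r,\theta^2)$-hitting pattern on $[n]$, and let $u_1,\dots,u_n\in\mathbb F^r$. There is a set $A$ with $|A|\ge(1-r^2\theta)n$ such that, for all but $\theta n$ values of $x$,*
$$\operatorname{span}\{u_i:i\in S_x\cap A\}=\operatorname{span}\{u_i:i\in A\}.$$

*Proof of Theorem 4.2.* By padding and restoring the density, it suffices to treat $n=2^N$ and $\delta=1/2$. If $N\le16L$, Theorem 4.1 gives the required degree. Otherwise write $[n]=W\times Y$ with $Y=[\Delta]^L$.

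**The pattern.** Put $\delta_0=1/(20000r^2)$. Theorem 4.1 gives an $(r,\delta_0)$-hitting pattern on $Y$, with neighborhoods $S_a$ and degree $d_Y=(2r)^{O(\log2r)}$. Define
$$\Omega=\bigcup_{\ell<L,\ w\in W,\ a\in Y}\big(\{\pi_a^\ell w\}\times S_a\big)\times\big(\{w\}\times S_a\big).$$
Each element of $Y$ lies in at most $d_Y$ sets $S_a$, and each $\pi_a^\ell$ is a permutation. So $\Omega$ has degree at most $Ld_Y^2$.

**Finding an active pair.** Take a labelling on $W\times Y$ of density at least $1/2$. For each $w$, consider the subspaces that contain $U_{w,b}$ for all but at most a $1/(8r)$ fraction of $b\in Y$. Let $U_w^*$ be their intersection, and define $V_w^*$ likewise.

The space $U_w^*$ is an intersection of at most $r$ of these subspaces, so it contains $U_{w,b}$ for at least $7/8$ of all $b$. The same holds for $V_w^*$. Hence the labelling $(U^*,V^*)$ on $W$ has density at least $1/4$. Let $\ell$ be given by Lemma 6.1 for this labelling.

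By H2 and Markov's inequality, for every $w$,
$$\Pr_a[U_w^*\not\subseteq U(\{w\}\times S_a)]\le8r\delta_0,$$
and likewise for $V$. Both $(w,a)$ and $(\pi_a^\ell w,a)$ are uniform on $W\times Y$. Since $16r\delta_0<1/(1000r)$, some $w,a$ satisfy all of
$$U^*_{\pi_a^\ell w}\not\perp V_w^*,\qquad U^*_{\pi_a^\ell w}\subseteq U(\{\pi_a^\ell w\}\times S_a),\qquad V_w^*\subseteq V(\{w\}\times S_a).$$
The corresponding block of $\Omega$ contains an active pair. ∎

*Proof of Theorem 4.3.* By padding with zeros and halving $\epsilon$, assume $[n]=\{0,1\}^N$.

**The pattern.** Let $\eta=\epsilon^2/(24r^2)$. Take an $(r,\eta)$-hitting pattern with neighborhoods $T_x$ and degree $d_1$. Put
$$\delta=\frac{\eta}{(d_1+1)^2},\qquad\theta=\frac{\delta}{2(N+1+r^2)}.$$
Take an $(r,\theta^2)$-hitting pattern and add the diagonal to it. Call its neighborhoods $S_x$ and its degree $d_0$. Let $\Omega$ be the union of the blocks $S_{x'}\times S_x$ over all $x,x'$ at Hamming distance at most one.

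The degree of $\Omega$ is at most $(N+1)d_0^2$. Using the better of Theorems 4.1 and 4.2 for both patterns gives the stated bound.

**Computing one entry.** Given $(i,j)$, let $x_k$ have the first $k$ bits of $i$ and the remaining bits of $j$. Thus $x_0=j$ and $x_N=i$. We carry column $j$ along this path, maintaining a set $K_k\subseteq S_{x_k}$ and values $w_l^k$ for $l\in K_k$.

1. Set $K_0=S_j$ and $w_l^0=M_{lj}$.
2. For $k=1,\dots,N$ and each $l\in S_{x_k}$, try to solve
$$M_{l,S_{x_k}}=\sum_{l'\in K_{k-1}}c_{l'}M_{l',S_{x_k}}.\tag{1}$$
If there is a solution, choose one, put $l$ in $K_k$, and set $w_l^k=\sum_{l'}c_{l'}w_{l'}^{k-1}$.
3. Return $\tilde M_{ij}=w_i^N$ if $i\in K_N$, and return zero otherwise.

This procedure reads only entries in $\Omega$ and uses $Nd_0^{O(1)}$ operations.

Apply Lemma 6.2 to the vectors $u_i$ and to the vectors $v_j$, obtaining sets $A$ and $B$. Call $x$ *good* if both spanning conclusions hold at $x$. Suppose that $i\in A$, that $j\in B$, and that every $x_k$ is good. We show by induction that
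$$K_k\supseteq S_{x_k}\cap A\qquad\text{and}\qquad w_l^k=M_{lj}\ \text{ for all }l\in K_k.$$

Both statements hold for $k=0$. If $l\in S_{x_k}\cap A$, then $u_l$ is spanned by the vectors indexed by $S_{x_{k-1}}\cap A\subseteq K_{k-1}$, so (1) is solvable. For any $l$ and any solution of (1), the vector $u_l-\sum_{l'}c_{l'}u_{l'}$ is orthogonal to $v_m$ for all $m\in S_{x_k}$. The span of these $v_m$ contains $v_j$, so $w_l^k=M_{lj}$. This completes the induction, and since $i\in S_i$ it gives $\tilde M_{ij}=M_{ij}$.

For random $(i,j)$, each $x_k$ is uniform. Therefore
$$\Pr_{i,j}[\tilde M_{ij}\ne M_{ij}]\le2r^2\theta+2(N+1)\theta=\delta.\tag{2}$$

**Computing a factorization.** We use the classical skeleton decomposition. For $x,y\in[n]$, let $Q=\tilde M_{T_x,T_y}$. Invert a maximal nonsingular submatrix of $Q$ and pad the inverse with zeros. This gives a matrix $Q^-$ of the same rank with $QQ^-Q=Q$. Define the candidate
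$$M^{x,y}=\tilde M_{[n],T_y}\,Q^-\,\tilde M_{T_x,[n]},$$
replacing it by zero if $Q$ has rank greater than $r$.

Choose $x,y,i,j$ at random. A given index lies in $T_x\cup\{i\}$ with probability at most $(d_1+1)/n$. So, by (2), $\tilde M=M$ on $(T_x\cup\{i\})\times(T_y\cup\{j\})$ except with probability at most $\eta$. By H2, except with probability at most $2\eta$, there are coefficient vectors $\alpha,\beta$ with
$$u_i=\sum_{l\in T_x}\alpha_lu_l,\qquad v_j=\sum_{m\in T_y}\beta_mv_m.$$
When all these events hold,
$$M^{x,y}_{ij}=\alpha^TQQ^-Q\beta=\alpha^TQ\beta=M_{ij}.$$
A random candidate thus has at most $3\eta n^2$ wrong entries in expectation.

The randomized algorithm returns a random candidate. With probability at least $1/2$, it has at most $6\eta n^2$ wrong entries. Its factors require only $O(nd_1)$ entries of $\tilde M$.

The deterministic algorithm computes all of $\tilde M$ and all $n^2$ candidates. It returns the candidate that differs from $\tilde M$ in the fewest entries, which has at most $(3\eta+2\delta)n^2\le6\eta n^2$ wrong entries.

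Since $6\eta=(\epsilon/2r)^2$, H1 completes the proof in both cases. ∎

## 7 Conclusions

One explicit pattern of bounded degree determines every low-rank matrix over every field, outside a small fraction of its rows and columns. The spectral gap cannot certify this property, although expanders are an ingredient of the construction.

Two gaps remain. Our explicit degree is quasi-polynomial in $r$, whereas random patterns achieve a polynomial dependence. The loss comes from paying $r^{O(1)}$ at each level of the recursion. Our decoder also needs a polylogarithmic factor in $n$ that uniqueness does not, because it follows paths of length $\log n$. We have not removed either loss. The recovery results are for exact observations, and we make no claim about noise.

## A Proof of Claim 5.1

Take the incidence graph of points and hyperplanes in the projective space of $\mathbb F_q^r$. It has $n_0=(q^r-1)/(q-1)$ vertices on each side and degree $d=(q^{r-1}-1)/(q-1)$. Its biadjacency matrix satisfies
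$$GG^T=q^{r-2}I+\frac{q^{r-2}-1}{q-1}\,\mathbf 1\mathbf 1^T,$$
so $\sigma_2(G)=q^{(r-2)/2}\le\sqrt d$.

Choose a representative vector $x$ for each point and a normal vector $y$ for each hyperplane. The matrix $(x^Ty)$ has rank $r$ and vanishes exactly on the edges. These form a fraction $d/n_0<1/q$ of all pairs.

Every regular bipartite Ramanujan graph has a Ramanujan 2-lift [MSS15a]. Lift repeatedly, duplicating the rows and columns of the matrix each time. The rank and density are unchanged, and the matrix still vanishes on the edges. ∎

## B Proof of Claim 5.2

Let $h=\log(4r^2/\delta)$. We may assume $h\le N$, since otherwise the pattern is complete. Fix a labelling of density at least $\delta$. Let $e(p)$ be the probability that $(x,x\oplus\xi)$ is active, where $\xi$ has independent Bernoulli$(p)$ coordinates.

Condition on $\xi$ and on the bits of $x$ outside the support of $\xi$. Then $x$ and $x\oplus\xi$ are both uniform in one subcube. Replacing them by independent points of that subcube produces the distribution with parameter $p/2$. By Lemma 3.2 and Jensen's inequality,
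$$e(p/2)\ge\frac{e(p)^2}{4r^2}.$$
Since $e(1/2)\ge\delta$, we get $e(2^{-k-1})\ge2^{-2^kh}$.

Choose $k$ with $2^k\le\sqrt{N/h}<2^{k+1}$, and let $p=2^{-k-1}$. Then $e(p)\ge2^{-\sqrt{Nh}}$ and $\mathbb E|\xi|<\sqrt{Nh}$. Chernoff's bound gives $\Pr[|\xi|>6\sqrt{Nh}]\le2^{-6\sqrt{Nh}}<e(p)$. So some active pair lies within distance $6\sqrt{Nh}$. ∎

## C Proof of Corollary 4.4

The proof of Theorem 4.3 uses only labellings over the field of $M$. Given such a labelling, extend scalars to the algebraic closure and pick a generic vector in each subspace. The active pairs are then the nonzero entries of a matrix of rank at most $r$.

Over any field, $m$ polynomials of degree at most two in $k$ variables have at most $\binom{2m+k}{k}$ zero-patterns [RBG01]. Taking $m=n^2$ and $k=2nr$, with $r\le n$, there are at most $(2en)^{2nr}$ possible sets of active pairs.

Include each position independently with probability $\min\{1,Cr\log n/(\delta n)\}$, for a large constant $C$. A union bound shows that the result is, with high probability, $(r,\delta)$-hitting for labellings over $\mathbb F$. By Chernoff's bound, its degree is $O(r\log n/\delta)$. Use two such patterns in the proof of Theorem 4.3. ∎

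## D Proofs of the lemmas used in Section 6

*Proof of Lemma 6.1.* Let $\mu_w^\ell$ be the distribution of $\pi_a^\ell w$. Put $\theta_0=1/(200r)$, and choose $\theta$ uniformly in $[\theta_0,2\theta_0]$. For a subspace $F$, define
$$f_w^\ell(F)=\Pr_{y\sim\mu_w^\ell}[U_y\not\subseteq F]+\theta\dim F.$$
Let $F_w^\ell$ be a minimizer, and let $\psi_w^\ell\in[0,1]$ be the minimum. Checking each $y$ separately shows that $f=f_w^\ell$ is submodular:
$$f(F\cap G)+f(F+G)\le f(F)+f(G).\tag{3}$$

**The minimizer is usually isolated.** Fix $w$ and $\ell$, and let $\gamma=1/(80000r^3)$. The minimum of $f_w^\ell$ over subspaces of dimension $k$ has the form $m_k+\theta k$, where $m_k$ does not depend on $\theta$. Two given numbers of this form are within $\gamma$ of each other only on an interval of $\theta$ of length at most $2\gamma$. So, except with probability at most $2r^2\gamma/\theta_0=1/200$, these $r+1$ numbers are pairwise more than $\gamma$ apart.

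Assume that they are, and suppose $f_w^\ell(G)\le\psi_w^\ell+\gamma$. By (3), the values at $F_w^\ell\cap G$ and $F_w^\ell+G$ are also at most $\psi_w^\ell+\gamma$. Both subspaces therefore have the same dimension as $F_w^\ell$, which forces $G=F_w^\ell$.

**Neighboring minimizers agree.** We have $f_w^{\ell+1}=\mathbb E_{b\in[\Delta]}f^\ell_{\pi_bw}$. Write $\Psi_\ell=\mathbb E_{w,\theta}\psi_w^\ell$. Since $\pi_bw$ is uniform,
$$\Psi_{\ell+1}-\Psi_\ell=\mathbb E_{w,b,\theta}\left[f^\ell_{\pi_bw}(F_w^{\ell+1})-\psi^\ell_{\pi_bw}\right].$$
The quantity in brackets is nonnegative. As $0\le\Psi_\ell\le1$, its expectation is at most $1/L$ for some $\ell<L$. For this $\ell$, Markov's inequality and isolation give
$$\Pr_{w,b,\theta}[F_w^{\ell+1}\ne F^\ell_{\pi_bw}]\le\frac1{\gamma L}+\frac1{200}\le0.01.$$
Fix a value of $\theta$ for which this probability is at most $0.01$.

**Most minimizers are equal.** Let $\alpha_F=\Pr_w[F_w^{\ell+1}=F]$ and $\beta_F=\Pr_w[F_w^\ell=F]$. The expander has second singular value below $0.01$. The mixing lemma and Cauchy–Schwarz give
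$$0.99\le\sum_F\alpha_F\beta_F+0.01\sum_F\sqrt{\alpha_F\beta_F}\le\max_F\beta_F+0.01.$$
So a single subspace $F$ equals $F_w^\ell$ for at least $98\%$ of all $w$.

**Counting active pairs.** We have $\psi_w^\ell\le f_w^\ell(\mathbb F^r)=\theta r\le0.01$, and the average of the distributions $\mu_w^\ell$ is uniform. Hence $\Pr_y[U_y\not\subseteq F]\le0.03$. Since the density is at least $1/4$, it follows that $\Pr_w[V_w\not\perp F]\ge0.22$.

Thus at least a fifth of all $w$ satisfy both $F_w^\ell=F$ and $V_w\not\perp F$. For such a $w$, the subspace $F\cap V_w^\perp$ is smaller than $F$. Minimality of $F$ then gives
$$\Pr_{y\sim\mu_w^\ell}[U_y\not\perp V_w]\ge\Pr_{y\sim\mu_w^\ell}[U_y\not\subseteq F\cap V_w^\perp]-\Pr_{y\sim\mu_w^\ell}[U_y\not\subseteq F]\ge\theta.$$
Averaging over $w$ gives at least $\theta_0/5=1/(1000r)$. ∎

*Proof of Lemma 6.2.* Start with $A=[n]$. Let $U_i=\mathbb Fu_i$ for $i\in A$, and let $U_i=0$ otherwise. By H2, Lemma 3.2 applies to the independent random subspaces $U_i$ and $U(S_x)^\perp$. It gives a subspace $F$ such that $U_i\subseteq F$ for all but $r\theta n$ indices $i$, and $F\subseteq U(S_x)$ for all but $\theta n$ indices $x$.

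If $U(A)\subseteq F$, then $U(S_x)=U(A)$ for those $x$, and we stop. Otherwise delete from $A$ the indices with $u_i\notin F$, and repeat. Each deletion round lowers $\dim U(A)$, so there are at most $r$ of them. Together they remove at most $r^2\theta n$ indices. ∎

## References

- [ABGMM18] N. Alon, I. Balla, L. Gishboliner, A. Mond, F. Mousset. The minrank of random graphs over arbitrary fields. arXiv:1809.01873.
- [ASS13] M. Agrawal, C. Saha, N. Saxena. Quasi-polynomial hitting-set for set-depth-Δ formulas. STOC 2013.
- [BJ14] S. Bhojanapalli, P. Jain. Universal matrix completion. arXiv:1402.2324.
- [BV19] S. P. Burnwal, M. Vidyasagar. Deterministic completion of rectangular matrices using asymmetric Ramanujan graphs: exact and stable recovery. arXiv:1908.00963.
- [Coh16] M. B. Cohen. Ramanujan graphs in polynomial time. arXiv:1604.03544.
- [FS12] M. Forbes, A. Shpilka. On identity testing of tensors, low-rank recovery and compressed sensing. STOC 2012.
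- [FSS14] M. Forbes, R. Saptharishi, A. Shpilka. Hitting sets for multilinear read-once algebraic branching programs, in any order. STOC 2014.
- [GRW16] A. Golovnev, O. Regev, O. Weinstein. The minrank of random graphs. arXiv:1607.04842.
- [HSS14] E. Heiman, G. Schechtman, A. Shraibman. Deterministic algorithms for matrix completion. Random Structures & Algorithms, 2014.
- [KLLST23] J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Matrix completion in almost-verification time. arXiv:2308.03661.
- [KT12] F. Király, R. Tomioka. A combinatorial algebraic approach for the identifiability of low-rank matrix completion. ICML 2012.
- [LS13] T. Lee, A. Shraibman. Matrix completion from any given set of observations. NIPS 2013.
- [MN14] M. Mendel, A. Naor. Nonlinear spectral calculus and super-expanders. Publ. Math. IHÉS, 2014.
- [MSS15a] A. Marcus, D. Spielman, N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. Annals of Mathematics, 2015.
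- [MSS15b] A. Marcus, D. Spielman, N. Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. FOCS 2015.
- [RBG01] L. Rónyai, L. Babai, M. Ganapathy. On the number of zero-patterns of a sequence of polynomials. J. Amer. Math. Soc., 2001.
- [RVW02] O. Reingold, S. Vadhan, A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders. Annals of Mathematics, 2002.
- [SZ99] M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. J. Comput. Syst. Sci., 1999.
- [TUZ07] A. Ta-Shma, C. Umans, D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. Combinatorica, 2007.
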